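\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\title{The Optimal Number of Contractions for Ascent\\ to a Tensor $Z$-eigenpair}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The shifted symmetric higher-order power method and its extrapolated and adaptive variants access a tensor $\A$ of order $m$ through the contracted matrices $\A x^{m-2}$. We determine how far any method with this access can be accelerated in the worst case. The task is to find a $Z$-eigenpair with residual at most $\eps$ whose eigenvalue is at least the Rayleigh quotient of a given starting vector. For each fixed $m\ge3$, and symmetric tensors of norm at most one and unrestricted dimension, we show that $\Theta(\eps^{-4/3})$ contractions are necessary and sufficient. The upper bound is attained by a safeguarded Newton method and improves on the $O(\eps^{-3/2})$ bound for cubic regularization. The lower bound holds for randomized methods with unlimited memory.
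\end{abstract}

\section{Introduction}\label{sec:intro}

Maximizing a homogeneous polynomial over the unit sphere is a basic step in low-rank approximation and in the analysis of higher-order data. The critical points of this problem are the $Z$-eigenvectors of a symmetric tensor \cite{Lim,Qi}. For a symmetric tensor $\A\in\R^{[m,n]}$ of order $m$ and dimension $n$, let $\A x^{j}$ denote its contraction with $j$ copies of $x\in\R^n$. A $Z$-eigenpair $(\lambda,x)$ satisfies
\[
\A x^{m-1}=\lambda x,\qquad |x|=1 .
\]

The shifted symmetric higher-order power method (S-SHOPM) of Kolda and Mayo \cite{KM11} computes such pairs by repeatedly normalizing $\A x^{m-1}+\alpha x$. The GEAP method \cite{KM14} chooses the shift $\alpha$ adaptively. Pollock and Shroff \cite{PS} showed that one step of extrapolation improves the asymptotic rate of S-SHOPM from $\rho$ to $1-\sqrt{1-\rho}$. They observed that the matrix $\A x^{m-2}$ is formed on the way to $\A x^{m-1}$, and used it to tune the extrapolation in their methods DES-SHOPM and DE-GEAP. They also proposed momentum and Anderson acceleration as possible further improvements.

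Their observation suggests taking one evaluation of the matrix $\A x^{m-2}$, which we call a \emph{contraction}, as the unit of cost. We ask how few contractions can suffice if the matrices are used in the best possible way. For a sufficiently large shift, S-SHOPM drives the residual to zero and never decreases the Rayleigh quotient \cite{KM11}, so we pose the task as follows.

\begin{definition}\label{def:sol}
Given a symmetric tensor $\A$ and a unit vector $x_0$, an $\eps$-solution is a unit vector $x$ such that
\begin{equation}\label{eq:sol}
|\A x^{m-1}-(\A x^m)x|\le\eps\qquad\text{and}\qquad \A x^m\ge \A x_0^m .
\end{equation}
\end{definition}

Our main result is that, for each fixed $m\ge3$ and tensors with $\|\A\|:=\max_{|x|=1}|\A x^m|\le1$, the optimal dimension-independent number of contractions for finding an $\eps$-solution is
\[
\Theta(\eps^{-4/3}).
\]
The upper bound is theorem \ref{thm:upper} and the lower bound is theorem \ref{thm:lower}. The lower bound covers extrapolation of any depth, momentum, Anderson acceleration and Newton-type methods such as \cite{JWN}, with parameters either fixed in advance or computed from the contractions.

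\begin{remark}
These are worst-case bounds with no assumption on a spectral gap, so they are compatible with the asymptotic linear rates in \cite{PS}. The lower bound uses both conditions in \eqref{eq:sol}, and the dimension of the hard tensors grows as $\eps$ decreases.
\end{remark}

The earlier upper bounds that apply to this problem come from smooth optimization. On the sphere, accelerated gradient methods need $O(\eps^{-7/4})$ gradients up to logarithmic factors \cite{CB}, and cubic regularization needs $O(\eps^{-3/2})$ Hessians \cite{ABBC}. The exponent $4/3$ is known for methods that evaluate full third derivatives \cite{BGMST}, which for $m=3$ means being given the whole tensor. For convex functions, Nesterov \cite{Nes21} showed that second-order information can achieve third-order rates. Our method obtains this effect without convexity. It follows the principle of Carmon, Duchi, Hinder and Sidford \cite{CDHS17} that a failure of the expected convergence can be converted into progress, together with their use of several trial points to cancel a cubic term.

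For general smooth functions on $\R^n$, the lower bounds $\eps^{-3/2}$ for Lipschitz Hessians and $\eps^{-4/3}$ for Lipschitz third derivatives are proved in \cite{CDHS1}. Sharp bounds for gradient methods were obtained recently in \cite{Zhou}. The hard functions of \cite{CDHS1} are not polynomials, and their stationary points move off to infinity as $\eps\to0$. For a tensor problem the degree must stay fixed and the whole computation must fit on the unit sphere. We achieve this with a ``clock'', a long curve cut out by quadratic equations, which switches short chains of hidden directions on and off in turn. Chains of hidden directions and resisting oracles are classical \cite{NY,CDHS1}, and the scalar potential $3z^4-4z^3+1$ used below is a limiting case of the one in \cite{CDHS2}. The passage from a quartic to a cubic form is adapted from \cite{Nes03}. The extension to randomized methods uses Gaussian noise and bounds the growth of information, as in \cite{SER}; a similar entropy argument for Hessian queries appears in \cite{Superfast}.

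The paper is organized as follows. Section \ref{sec:bg} fixes the model and collects standard facts. Section \ref{sec:method} presents and analyzes the method. In section \ref{sec:quartic} we construct a quartic polynomial on which ascent is slow, and in section \ref{sec:lower} we convert it into a tensor and prove the lower bound.

\section{Background theory}\label{sec:bg}

\subsection{The contraction model}

A method receives $m$, $n$, $\eps$ and $x_0$. It adaptively chooses unit vectors $x$, receives the exact matrices $\A x^{m-2}$, and finally returns a unit vector. All other computation is free. One contraction determines the value, gradient and Hessian of $f(x)=\A x^m$ at $x$.

\begin{theorem}[\cite{Banach}]\label{thm:banach}
For a symmetric tensor, $|\A(x_1,\dots,x_m)|\le\|\A\|\,|x_1|\cdots|x_m|$.
\end{theorem}

In particular, if $\|\A\|\le1$, the derivatives of $f$ on a fixed ball are bounded in terms of $m$ alone.

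\subsection{Facts from probability}

Write $\mathrm{KL}$ for relative entropy. We use its chain rule and the inequality
\begin{equation}\label{eq:DV}
\E_{\mathsf P}Z\le \mathrm{KL}(\mathsf P\|\mathsf Q)+\log\E_{\mathsf Q}e^{Z}
\end{equation}
for bounded $Z$; see \cite{BLM}. Two Gaussian laws with covariance $\chi^2I$ and means differing by $v$ have relative entropy $|v|^2/(2\chi^2)$. If $u$ is uniform on the unit sphere of $\R^d$ and $\sum_b|v_b|^2\le1$, then Jensen's inequality and comparison with Gaussian moments give
\begin{equation}\label{eq:mgf}
\E\exp\Big(\frac d4\sum_b\ip{u}{v_b}^2\Big)\le\sqrt2 .
\end{equation}
Finally, let $\mathcal N$ be a standard Gaussian vector in the space of symmetric third-order tensors on $\R^n$, with the Frobenius inner product. Then $\E\|\mathcal N\|=O(\sqrt n)$ \cite{TS}.

\section{A safeguarded Newton method}\label{sec:method}

Let $\|\A\|\le1$. At a unit vector $x$, define
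\[
\phi(w)=f(x)-f\Big(\frac{x+w}{|x+w|}\Big),\qquad w\in x^\perp .
\]
Decreasing $\phi$ increases $f$, and one contraction gives $\phi$, $\nabla\phi$ and $\nabla^2\phi$ at a point. By theorem \ref{thm:banach}, the derivatives of $\phi$ of order at most four are bounded on $|w|\le1$ by a constant $K=K(m)$.

Fix $\sigma\in(0,1/4]$. When $\nabla^2\phi(0)\succeq-\sigma I$, put $M=\nabla^2\phi(0)+2\sigma I$ and
\begin{equation}\label{eq:Psi}
\Psi(z)=\sigma^{-2}\big(\phi(w)+\sigma|w|^2\big),\qquad w=\sigma M^{-1/2}z .
\end{equation}
Since $|w|\le\sqrt\sigma\,|z|$, we have
\begin{equation}\label{eq:Psiprop}
\Psi(0)=0,\qquad \nabla^2\Psi(0)=I,\qquad \|\nabla^4\Psi(z)\|\le K\quad\text{for }|z|\le2 .
\end{equation}
The third derivative of $\Psi$ can be large, and one contraction does not determine it. The method runs Newton's iteration until a large third derivative shows itself, and then uses that derivative to ascend.

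\begin{algorithm}\label{alg:newton}
Given $\sigma\in(0,1/4]$ and $\nu\in(0,1)$, set $x=x_0$ and repeat the following pass. To ``move'' means to replace $x$ by the unit vector corresponding to the trial point with the largest value of $f$, and to start a new pass.
\begin{enumerate}
\item If $\nabla^2\phi(0)$ has a unit eigenvector $v$ with eigenvalue below $-\sigma$, move using $w=\pm\nu\sqrt\sigma\,v$.
\item Form $\Psi$. If $|\nabla\Psi(0)|>\nu$, let $v=\nabla\Psi(0)/|\nabla\Psi(0)|$ and move using $z=-\nu v/2$ and $z=\nu v$.
\item Set $z_0=0$, and write $g_k=\nabla\Psi(z_k)$ and $H_k=\nabla^2\Psi(z_k)$. For $0\le k<k_*=\lceil\log_4(1/\sigma)\rceil$, set $h_k=-H_k^{-1}g_k$ and $z_{k+1}=z_k+h_k$, and test whether
\begin{equation}\label{eq:test}
\|H_{k+1}-H_k\|\le2^{-k-3}.
\end{equation}
If the test fails, let $h=h_k/|h_k|$, let $v$ be a dominant unit eigenvector of $H_{k+1}-H_k$, and move using $z=\pm h,\ \pm(h+v),\ \pm(h-v)$.
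\item Return the unit vector corresponding to $z_{k_*}$.
\end{enumerate}
\end{algorithm}

The next lemma shows that a later failure gives a larger gain. This is what avoids a logarithmic factor in the total cost.

\begin{lemma}\label{lem:pass}
Let $\nu=\nu(m)$ be sufficiently small. A move in step 1 or 2 increases $f$ by at least $\nu^2\sigma^2/7$. A move at index $k$ of step 3 increases $f$ by at least $2^k\sigma^2$. A vector returned in step 4 has value at least $f(x)$ and residual at most $C_m\sigma^{3/2}$.
\end{lemma}

\begin{proof}
In step 1 the odd Taylor terms cancel in the average over the two trial points. The average of $\phi$ is therefore at most $-\nu^2\sigma^2/2+K\nu^4\sigma^2/24$. In step 2 the cubic terms cancel in
\[
\tfrac89\Psi(-\nu v/2)+\tfrac19\Psi(\nu v)\le-\frac{\nu^2}{3}+\frac{\nu^2}{6}+\frac{K\nu^4}{144}.
\]
Since $\phi\le\sigma^2\Psi$, the first claim follows.

In step 3 we show by induction that, up to the first failure,
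\[
\|H_k-I\|\le\tfrac14,\qquad |g_k|\le\nu4^{-k},\qquad \Psi(z_k)\le0 .
\]
These bounds give $|h_k|\le\frac43|g_k|$ and $|z_{k+1}|\le2\nu$. The first follows by summing \eqref{eq:test}. On the segment from $z_k$ to $z_{k+1}$, the Hessian differs from its linear interpolant by at most $K|h_k|^2/8$. If test $k$ passes, the Hessian is thus within $3/16$ of $H_k$ on this segment. Hence
\[
|g_{k+1}|\le\tfrac3{16}|h_k|\le\tfrac14|g_k|,\qquad
\Psi(z_{k+1})-\Psi(z_k)\le-\tfrac12\ip{H_kh_k}{h_k}+\tfrac3{32}|h_k|^2\le0,
\]
which completes the induction.

Suppose test $k$ fails, and let $\mathcal T=\nabla^3\Psi(0)$. By \eqref{eq:Psiprop},
\[
|\mathcal T(h,v,v)|\ge\frac{2^{-k-3}}{|h_k|}-2K\nu\ge\frac{2^k}{12\nu}.
\]
The identity $\mathcal T(h+v)^3+\mathcal T(h-v)^3-2\mathcal Th^3=6\mathcal T(h,v,v)$ shows that some trial point $z$ has $\mathcal Tz^3\le-2^k/(8\nu)$. As $|z|\le2$,
\[
\Psi(z)\le2\nu+2-\frac{2^k}{48\nu}+\frac{2K}3\le-2^k .
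\]

If every test passes, then $\phi(w)\le0$ at the returned point, and
\[
|\nabla\phi(w)|\le\sigma\|M\|^{1/2}|g_{k_*}|+2\sigma|w|\le C_m\sigma^{3/2}.
\]
For $|w|\le1$, the differential of $w\mapsto(x+w)/|x+w|$ has singular values at least $1/2$. The tangential gradient of $f$ is $m$ times the residual vector, so the residual is at most $|\nabla\phi(w)|$.
\end{proof}

\begin{theorem}\label{thm:upper}
Fix $m\ge3$. For $0<\eps\le1$, every symmetric $\A\in\R^{[m,n]}$ with $\|\A\|\le1$, and every unit $x_0$, algorithm \ref{alg:newton} with $\nu=\nu(m)$ and $\sigma=c_m\eps^{2/3}$ returns an $\eps$-solution after $O(\eps^{-4/3})$ contractions. The constants depend only on $m$.
\end{theorem}

\begin{proof}
Choose $c_m\le1/4$ so that $C_m\sigma^{3/2}\le\eps$. A pass ending in step 1 or 2 costs $O(1)$ contractions, and one ending at index $k$ of step 3 costs $k+O(1)$. By lemma \ref{lem:pass}, each pass that moves gains at least a constant multiple of $\sigma^2$ per contraction. The total gain is at most $2$, and the final pass costs $O(\log(1/\sigma))$.
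\end{proof}

Apart from the contractions, the method needs only a bounded number of $n\times n$ eigenvalue computations and linear solves per contraction.

\section{A quartic with slow ascent}\label{sec:quartic}

From now on, the constants in $O(\cdot)$, $\lesssim$ and $\asymp$ are absolute unless stated otherwise. We construct a polynomial with a ridge of length about $r^{-3}$ and slope about $r^3$, contained in a fixed ball. Following the ridge requires about $1/r$ new hidden directions per unit of length.

\subsection{The clock}

Let $g(t)\in\ell^2(\Z)$ have entries $g_l(t)=e^{-(l-t)^2}$. Let $\Pi$ be the orthogonal projection of $\ell^2(\Z^2)$ onto the matrices with entries of the form $e^{-(i-j)^2/2}q_{i+j}$, and set
\[
P(s)=|s\otimes s-\Pi(s\otimes s)|^2 .
\]
This quartic is invariant under integer shifts and under the sign changes $s_l\mapsto-s_l$ and $s_l\mapsto(-1)^ls_l$. It vanishes on the set $\Gamma$ of positive multiples of the vectors $g(t)$ and their images under the sign changes.

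\begin{lemma}\label{lem:clock}
Let $1/2\le|s|^2\le2$ and let $P(s)$ be sufficiently small. After sign changes, $s=s^\circ+\Delta$, where $s^\circ=\alpha g(t)$ with $\alpha\asymp1$, the vector $\Delta$ is orthogonal to $\mathcal S=\operatorname{span}\{g(t),g'(t)\}$, and
\[
|\Delta|^2\lesssim P(s),\qquad \ip{\nabla P(s)}{\Delta}\gtrsim|\Delta|^2,\qquad
|\ip{\nabla P(s)}{h}|\lesssim|\Delta|^2|h|\quad(h\in\mathcal S).
\]
\end{lemma}

\begin{proof}
Write $s_is_j=e^{-(i-j)^2/2}q_{i+j}+E_{ij}$, where $|E|^2=P(s)$ and $|q|\lesssim1$. For a large absolute $R$, the pairs with $|i-j|\le R$ carry at least half of $\sum s_i^2s_j^2$. Hence $\max_l|s_l|\gtrsim1$. By symmetry, assume that $s_0=\max_l|s_l|$ and $s_1\ge0$.

The relation $s_1s_{-1}=e^{-2}s_0^2+O(|E|)$ gives $s_1\asymp1$. Choose $\tilde s\in\Gamma$ agreeing with $s$ at $l=0,1$, and put $v=s-\tilde s$. Then $|\tilde s|\asymp1$ and $v_{-1}=O(|E|)$. For $|l|\ge2$, comparing the entries $(0,l)$ and $(\lfloor l/2\rfloor,\lceil l/2\rceil)$ gives
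\[
|v_l|\lesssim e^{-l^2/2}\big(|v_{\lfloor l/2\rfloor}|+|v_{\lceil l/2\rceil}|+|E|\big)+|E_{0l}| .
\]
By induction, $v_l=O(|E|)$ for $|l|$ up to any fixed $l_0$. For a large absolute $l_0$, the remaining entries have norm at most $|v|/2+O(|E|)$. Thus $\operatorname{dist}(s,\Gamma)^2\lesssim P(s)$.

Let $s^\circ$ be a nearest point of $\Gamma$, so that $\Delta\perp\mathcal S$, and let $H=\nabla^2P(s^\circ)$. Both $P$ and $\nabla P$ vanish on $\Gamma$, so $H$ vanishes on $\mathcal S$. The remaining claims follow from
$P(s)=\frac12\ip{H\Delta}{\Delta}+O(|\Delta|^3)$ and $\nabla P(s)=H\Delta+O(|\Delta|^2)$.
\end{proof}

\subsection{Construction}

Choose small positive constants $c_0$, $c_1$ and $\tau$, in this order. Then let $r$ be sufficiently small, with $r^{-1/5}$ an integer multiple of $4$. Implied constants do not depend on these choices. We write $o(1)$ for a quantity that can be made arbitrarily small by taking $c_0$ and $r$ small. Set
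\begin{gather*}
L=r^{-3},\qquad D=r^{-4/5},\qquad J=L/D,\qquad N=\lfloor c_1D/r\rfloor,\\
w=r^{3/4},\qquad \delta=\tau r^3,\qquad\theta=\delta^{1/3}.
\end{gather*}

Arrange \emph{components} $k=0,\dots,J$ along a line. An even component is a single site of weight $1$, called a \emph{key} and also labeled $k$. An odd component is a \emph{chain} of $N+1$ consecutive sites with weights
\[
w_i=\max\{r,\,2^{-i}w,\,2^{i-N}w\},\qquad 0\le i\le N .
\]
Adjacent weights in a chain differ by a factor of at most $2$, and
\begin{equation}\label{eq:weights}
\sum_iw_i^2\lesssim r^{1/5},\qquad \sum_iw_i^4\lesssim Nr^4+r^3 .
\end{equation}

Each site $p$ has a \emph{hidden} unit vector $u_p\in\R^d$. A key has the same hidden vector as the sites adjacent to it. Otherwise the hidden vectors are arbitrary, and so is $d$.

The variables, collected in a vector $y$, are:
\begin{itemize}
\item the clock $s=(s_0,\dots,s_L)$, extended by zero to $\Z$;
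\item a scalar $a_k$ for each component and a vector $Y_p\in\R^d$ for each site;
\item four scalars $\omega,\eta_1,\eta_2,\eta_3$.
\end{itemize}
For a site $p$ of weight $w_p$ in component $k$, put
\[
\rho_p=w_pa_k,\qquad z_p=\ip{u_p}{Y_p},\qquad Y_p^\perp=Y_p-z_pu_p .
\]
The \emph{site term} is
\begin{equation}\label{eq:U}
\begin{split}
U_p&=8|Y_p|^4-5z_p^4-4\rho_pz_p^3+\rho_p^4\\
&=(z_p-\rho_p)^2\big(2z_p^2+(z_p+\rho_p)^2\big)+8(|Y_p|^4-z_p^4)\gtrsim|Y_p-\rho_pu_p|^4 ,
\end{split}
\end{equation}
with gradient
\begin{equation}\label{eq:gradU}
\nabla_{Y_p}U_p=32|Y_p|^2Y_p^\perp+\big(12z_p^2(z_p-\rho_p)+32|Y_p^\perp|^2z_p\big)u_p .
\end{equation}
Adjacent sites $p,q$ are joined by a \emph{link}
\[
E_{pq}=\begin{cases}
\frac1{100}w_p^2w_q^2\,(z_p/w_p-z_q/w_q)^4&\text{if both lie in a chain},\\[2pt]
|\rho_qY_p-\rho_pY_q|^2&\text{if one is a key}.
\end{cases}
\]
Let $X$ be the vector of all $Y_p$ at chain sites, and define
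\begin{align*}
W&=\sum_pU_p+\sum_{\text{links}}E_{pq}+\sum_{\substack{k,l\text{ keys}\\ l\ge k+4}}|Y_k|^2|Y_l|^2,\\
\Omega&=(\omega\eta_1-|X|^2)^2+(\omega\eta_2-\eta_1^2)^2+(\omega\eta_3-\eta_2^2)^2+\eta_3^4 .
\end{align*}
The term $\Omega$ acts like $|X|^{32}$. It rules out large $X$ while exerting almost no force on small $X$.

Finally, let $\varphi$ equal $1$ on $[-3/4,3/4]$, vanish outside $(-5/4,5/4)$, and be linear in between. Its translates by even integers sum to one. Put
\[
b_k(s)=\sum_l\varphi(l/D-k)s_l^2,\qquad \kappa_k=\omega a_k-b_k(s),
\]
and define
\begin{equation}\label{eq:F}
F(y)=c_0\sum_l\frac lL\,s_l^2-(|s|^2-1)^2-(\omega^2-1)^2-P(s)-\sum_k\kappa_k^2-W-\Omega .
\end{equation}
The polynomial $F$ is invariant under the sign changes of $s$, and under the simultaneous sign change of all the other variables.

\subsection{Points of large value}

\begin{lemma}\label{lem:level}
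There is a point $y_0$ with $F(y_0)\ge0.45c_0$ that depends only on the hidden vectors of components $k\le J/2+1$.

If $F(y)\ge0.4c_0$, then $|y|^2\le6$, and after sign changes the following hold.
\begin{itemize}
\item[(a)] $|s|$ and $\omega$ are $1+o(1)$, while $|\kappa|$, $|\eta|$ and $|X|$ are $o(1)$.
\item[(b)] Lemma \ref{lem:clock} applies, with $|\Delta|=o(1)$ and $L/3\le t\le L+O(1)$.
\item[(c)] A key $k_1$ nearest to $t/D$ has $a_{k_1}\ge0.4$ and $z_{k_1}\ge0.9a_{k_1}$.
\end{itemize}
\end{lemma}

\begin{proof}
For $y_0$, let $s$ be the normalized restriction of $g(L/2)$ to $|l-L/2|\le D/4$. Set $\omega=1$, $a_k=b_k(s)$, $Y_p=\rho_pu_p$, $\eta_1=|X|^2$, $\eta_2=\eta_1^2$ and $\eta_3=\eta_2^2$. Only components $J/2$ and $J/2\pm1$ are nonzero, and only $J/2$ is a key. Hence $F(y_0)=c_0/2-P(s)-|X|^{32}$, which tends to $c_0/2$ as $r\to0$.

Now let $F(y)\ge0.4c_0$. Then $(|s|^2-1)^2\le c_0|s|^2$, so the subtracted terms in \eqref{eq:F} sum to at most $2c_0$. This gives (a), where we bound $\eta_3,\eta_2,\eta_1,X$ in turn. Lemma \ref{lem:clock} and $\sum_l(l/L)s_l^2\ge0.4$ give (b). Next, $b_{k_1}\ge1/2-o(1)$, and $|Y_p-\rho_pu_p|=o(1)$ by \eqref{eq:U}, which gives (c).

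The sums of the $b_k$ over even $k$ and over odd $k$ are each at most $|s|^2$. Thus $|a|^2\le2+o(1)$, and the keys $k_1,k_1\pm2$ contribute at most $1+o(1)$ to $|y|^2$. The other keys contribute $o(1)$ by the last sum in $W$. So $|y|^2\le5+o(1)$.
\end{proof}

\subsection{Nearly stationary points}

Through lemma \ref{lem:force} we assume that
\begin{equation}\label{eq:hyp}
F(y)\ge0.4c_0,\qquad|\nabla F(y)|\le\delta,\qquad t\le3L/4,
\end{equation}
with the notation and signs of lemma \ref{lem:level}. Our aim is a contradiction.

Let $k_0$ be an integer nearest to $t/D$. Call the components $k_0$ and $k_0\pm1$ \emph{active} and the others \emph{inactive}. Then $k_1$ is active and $a_{k_0}=1+o(1)$. For inactive $k$, the form $b_k$ involves only the $s_l$ with $|l-t|\ge D/4$.

The gradient of $\Omega$ with respect to $X$ is $\mu X$, where $\mu=4(|X|^2-\omega\eta_1)$. For a key $k$, the gradient of the last sum in $W$ with respect to $Y_k$ is $2\mu_kY_k$, where $\mu_k$ is the sum of $|Y_l|^2$ over keys with $|l-k|\ge4$.

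\begin{lemma}\label{lem:bound}
We have $\mu=(32+o(1))|X|^{30}+O(\delta)$, and $|Y_p|\lesssim|\rho_p|+\theta$ at every site.
\end{lemma}

\begin{proof}
The derivatives of $F$ in $\eta_3,\eta_2,\eta_1$ give, up to errors $O(\delta)$,
\[
\omega\eta_3-\eta_2^2=-\frac{2\eta_3^3}{\omega},\qquad
\omega\eta_2-\eta_1^2=-\frac{4\eta_2\eta_3^3}{\omega^2},\qquad
\omega\eta_1-|X|^2=-\frac{8\eta_1\eta_2\eta_3^3}{\omega^3}.
\]
By lemma \ref{lem:level}(a), $\eta_i=(1+o(1))|X|^{2^i}+O(\delta)$, and the formula for $\mu$ follows.

Put $R_p=|\rho_p|+\theta$, and let $M=\max_p|Y_p|/R_p$ be attained at $p$. We may assume $M\ge1$. Differentiate $W+\Omega$ with respect to $Y_p$ in the direction $Y_p/|Y_p|$.
\begin{itemize}
\item The site term contributes at least $12M^2(M-1)R_p^3$.
\item A link within a chain has $R_q\le2R_p$, so it contributes at least $-\frac{4\sqrt2}{100}(3\sqrt2MR_p)^3\ge-5M^3R_p^3$.
\item A link involving a key contributes at least
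\[
2|\rho_q|\big(|\rho_q||Y_p|-|\rho_p||Y_q|\big)\ge2M\theta|\rho_q|\big(|\rho_q|-|\rho_p|\big)\ge-\tfrac12MR_p^3 .
\]
\item The remaining terms contribute at least $-O(\delta)$.
\end{itemize}
There are at most two links at $p$, and the total is at most $\delta\le R_p^3$. Hence $2M^3\le O(M^2)$, so $M=O(1)$.
\end{proof}

The next lemma separates the active components from the rest.

\begin{lemma}\label{lem:inactive}
At every chain site, $|\mu Y_p|=O(\delta)$. A link from an active site $p$ to an inactive component has gradient $O(\delta)$ with respect to $Y_p$. Every active key has $\mu_k\lesssim r^2$ and $\mu_k|Y_k|\lesssim r^{5/2}$.
\end{lemma}

\begin{proof}
On the coordinates $0\le l\le L$, the derivative of $F$ in $s$ gives
\begin{equation}\label{eq:seq}
\nabla P(s)=Vs+O(\delta),\qquad V_l=\frac{2c_0l}{L}-4(|s|^2-1)+4\sum_k\kappa_k\varphi(l/D-k),
\end{equation}
where $V$ is diagonal, $\|V\|=o(1)$, and the error is measured in $\ell^2$. Also
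\[
\nabla P(s)=4|s|^2s-4\Pi(s\otimes s)s .
\]
Entry $l$ of $\Pi(s\otimes s)s$ is a sum of products $s_{l+i}s_{l+j}s_{l+i+j}$ with coefficients $O(e^{-i^2-j^2})$.

Let $S(R)$ be the norm of $s$ on $|l-t|\ge R$, and let $\ell=\lceil\log(1/\delta)\rceil$. The products with an index more than $\ell$ from $l$ contribute $O(\delta)$ in $\ell^2$. Therefore
\[
S(R+\ell)\lesssim S(R)^3+\delta .
\]
Since $S(\ell)=o(1)$, iterating $O(\ell)$ times gives $S(R)\lesssim\delta$ for some $R=O(\ell^2)\le D/4$. Hence the $b_k$ of the inactive components sum to $O(\delta^2)$.

Now multiply all $a_k$ and $Y_p$ in inactive components by a common factor, and differentiate $F$ at the factor $1$. The derivative is $O(\delta)$. Every term of $W$ that involves these variables is nonnegative and homogeneous of degree $2$ or $4$ in them. Moreover, $2\kappa_k\omega a_k\ge\omega^2a_k^2-b_k^2$. Write $W_{\rm in}$ for the sum of those terms of $W$, and $X_{\rm in}$ for the inactive part of $X$. With lemma \ref{lem:bound}, we obtain
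\begin{equation}\label{eq:euler}
\sum_{k\text{ inactive}}a_k^2+W_{\rm in}+|X|^{30}|X_{\rm in}|^2\lesssim\delta .
\end{equation}

By lemma \ref{lem:bound} and \eqref{eq:weights}, the active part of $X$ has squared norm $O(r^{1/5})$. So either $|X|^2\lesssim r^{1/5}$ or $|X|^{32}\lesssim\delta$. In both cases $|\mu|\lesssim r^{14/5}$. Since $|Y_p|\lesssim w$ at chain sites, the first claim follows.

For a link from an active site $p$ to an inactive site $q$, the gradient has norm $2|\rho_q|E_{pq}^{1/2}$. This is $O(\delta)$ by \eqref{eq:euler}.

For an active key $k$, all keys counted in $\mu_k$ are inactive, so $\mu_k|Y_k|^2\lesssim\delta$. In particular $\mu_{k_1}\lesssim\delta$. If there is a second active key $k=k_1\pm2$, then
\[
\mu_k\le\mu_{k_1}+|Y_{k_1\mp2}|^2\lesssim\theta^2
\]
by lemma \ref{lem:bound} and \eqref{eq:euler}. Thus $\mu_k\lesssim r^2$ and $(\mu_k|Y_k|)^2\lesssim r^2\delta$.
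\end{proof}

We next show that a chain carries alignment with the hidden vectors from one key to the next.

\begin{lemma}\label{lem:lock}
Suppose $k_0$ is odd, and the active key other than $k_1$ has $a_k\ne0$. Then $z_p\ge\frac34\rho_p$ at every site of the chain $k_0$.
\end{lemma}

\begin{proof}
Number the active sites $-1,0,\dots,N+1$, starting from the key $k_1$. By lemma \ref{lem:inactive}, we may omit $\Omega$ and the links to inactive components from their equations, at a cost of $O(\delta)$ each.

First we remove the perpendicular parts. Consider either one interior chain site, or a key together with its neighbor in the chain. Test the gradient with the vectors $Y_p^\perp$ at these sites. The links and the terms $\mu_k$ contribute nonnegatively, so \eqref{eq:gradU} gives
\[
\sum|Y_p|^2|Y_p^\perp|^2\lesssim\delta\sum|Y_p^\perp| .
\]
It follows that $|Y_p^\perp|\lesssim\theta$, then that $|Y_p||Y_p^\perp|\lesssim\theta^2$, and so $|Y_p^\perp|^2|z_p|\lesssim\delta$.

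Put $\xi_i=z_i/\rho_i$ and
\[
\Phi_i=\begin{cases}
\frac1{25}\rho_i^2\rho_{i+1}^2(\xi_i-\xi_{i+1})^3,&0\le i<N,\\[2pt]
2\rho_i^2\rho_{i+1}^2(\xi_i-\xi_{i+1}),&i=-1\text{ or }i=N .
\end{cases}
\]
Multiply the equation for $z_i$ by $\rho_i$. Since $\rho_i\ge r/2$ in the chain,
\begin{equation}\label{eq:flux}
\Phi_i=\Phi_{i-1}+\big(12\xi_i^2(1-\xi_i)+O(\tau)\big)\rho_i^4,\qquad0\le i\le N .
\end{equation}
Let $\zeta=1/20$, and take $\tau$ small enough that the $O(\tau)$ term is at most $\zeta^2/40$ in absolute value.

Recall that $\xi_{-1}\ge0.9$, and suppose $i\le N$ is the first index with $\xi_i<3/4$. We claim that for $i\le j\le N$,
\begin{equation}\label{eq:ind}
\xi_j<\tfrac34,\qquad\Phi_j\ge\tfrac1{10}\zeta^2\rho_j^4,\qquad\text{and}\qquad\Phi_j\ge2\zeta^2\rho_j^4\ \text{ if }|\xi_j|>\zeta .
\end{equation}
By the choice of $i$, or by induction, $\Phi_{j-1}>0$ and $\xi_j<3/4$. If $|\xi_j|>\zeta$, the claim follows from \eqref{eq:flux}. If $|\xi_j|\le\zeta$, it suffices to show that $\Phi_{j-1}\ge\zeta^2\rho_j^4/8$. For $j=i$ this holds because $\xi_{i-1}-\xi_i\ge0.7$. For $j>i$, the induction hypothesis gives
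\[
(\xi_{j-1}-\xi_j)^3\ge\tfrac58\zeta^2>(2\zeta)^3 .
\]
So $\xi_{j-1}>\zeta$, and $\Phi_{j-1}\ge2\zeta^2\rho_{j-1}^4\ge\zeta^2\rho_j^4/8$. This proves \eqref{eq:ind}.

Consequently $\Phi_N\gtrsim w^4=r^3$ and $\xi:=\xi_{N+1}<3/4$. But the equation at the last key $k$, multiplied by $a_k$, gives
\begin{align*}
\Phi_N&=12a_k^4\xi^2(\xi-1)+2\mu_ka_k^2\xi+O(\delta)\\
&\le-3a_k^4\xi^2+2\mu_ka_k^2\xi+O(\delta)\le\tfrac13\mu_k^2+O(\delta)\lesssim r^4+\tau r^3 .
\end{align*}
This is a contradiction for small $\tau$ and $r$.
\end{proof}

It follows that the active components exert little force on the clock.

\begin{lemma}\label{lem:force}
Every active component has $|\kappa_k|\lesssim c_1Dr^3$.
\end{lemma}

\begin{proof}
The derivative of $F$ in $a_k$ gives $2\omega\kappa_k=-\partial W/\partial a_k+O(\delta)$. Since $w^3=r^{9/4}$ and $Dr^3=r^{11/5}$, it is enough to prove
\[
|\partial W/\partial a_k|\lesssim Nr^4+w^3 .
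\]

Consider a link between a key $l$ and a chain site $p$, and put $e=a_lY_p-\rho_pY_l$. Lemma \ref{lem:bound} gives $|e|\lesssim(|a_l|+\theta)w$. All other terms in the equation for $Y_p$ are $O(w^3)$, so also $|a_l||e|\lesssim w^3$. Together these yield $|e|\lesssim w^2$ and $|e||Y_l|\lesssim w^3$. The derivatives of this link in either amplitude, and in $Y_l$, are therefore $O(w^3)$.

It remains to consider the site terms, for which $\partial U_p/\partial a_k=4w_p(\rho_p^3-z_p^3)$. In a chain they sum to $O(Nr^4+r^3)$, by lemma \ref{lem:bound} and \eqref{eq:weights}. For a key with $|a_k|\lesssim w$ the contribution is $O(w^3)$.

For an active key with $|a_k|\ge Cw$, where $C$ is a large absolute constant, we have $z_k/a_k\asymp1$. The upper bound is lemma \ref{lem:bound}. For $k_1$, the lower bound is lemma \ref{lem:level}(c). For the other key, it follows from lemma \ref{lem:lock} and $|\xi_N-\xi_{N+1}|\lesssim w^2/a_k^2$.

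By the link estimates and lemma \ref{lem:inactive}, the gradient \eqref{eq:gradU} at this key is $O(w^3)$. Its perpendicular part gives $|Y_k^\perp|^2|z_k|\lesssim w^3$. Its parallel part then gives $z_k^2|z_k-a_k|\lesssim w^3$. Hence $|a_k^3-z_k^3|\lesssim w^3$.
\end{proof}

\begin{prop}\label{prop:quartic}
For any choice of hidden vectors, if $F(y)\ge0.4c_0$ and $|\nabla F(y)|\le\delta$, then $|z_k|\ge1/3$ for some key $k\ge2J/3$.
\end{prop}

\begin{proof}
If $t>3L/4$, take $k=k_1$ in lemma \ref{lem:level}. Otherwise \eqref{eq:hyp} holds. Let $V_*$ be the value at $l=t$ of the expression for $V_l$ in \eqref{eq:seq}. The function $\varphi$ is $2$-Lipschitz, so lemma \ref{lem:force} gives
\begin{equation}\label{eq:slope}
V_l-V_*=2c_0r^3(l-t)+O(c_1r^3|l-t|),\qquad|l-t|\le D/4 .
\end{equation}
Outside this range, which lies within $[0,L]$, the vector $g(t)$ is smaller than every power of $r$. We absorb the resulting errors below, including those from test vectors that extend beyond $[0,L]$.

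Test \eqref{eq:seq} with $\Delta$. Since $\Delta\perp s^\circ$, lemma \ref{lem:clock} and \eqref{eq:slope} give
\[
|\Delta|^2\lesssim o(1)|\Delta|^2+r^3|\Delta|+r^6,
\]
so $|\Delta|\lesssim r^3$.

Next let $h_l=(l-\bar t)g_l(t)$, where $\bar t=t+O(1)$ is chosen so that $h\perp g(t)$. Then $h\in\mathcal S$, $h\perp s$ and $|h|\asymp1$. Testing \eqref{eq:seq} with $h$ gives
\[
O(r^6)=\ip{(V-V_*)s}{h}+O(\delta)=2c_0r^3\alpha|h|^2+O\big((c_1+\tau)r^3+r^6\big).
\]
This is impossible when $c_1$, $\tau$ and $r$ are small relative to $c_0$.
\end{proof}

\section{The lower bound}\label{sec:lower}

The constants $c_0,c_1,\tau$ are now fixed. List the hidden vectors in order along the line as $u^{(1)},\dots,u^{(T)}$, counting a shared vector once. Thus $T=NJ/2+1\asymp r^{-4}$.

\subsection{Reduction to a third-order tensor}

The reduction must preserve approximate critical points. It must also ensure that the hidden vectors occur only in terms whose Hessian vanishes until a query has found one of them.

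\begin{lemma}\label{lem:cubic}
There are a cubic form $f$, bounded on the unit sphere by an absolute constant, and a unit vector $x_0$, with the following properties.
\begin{itemize}
\item[(a)] The dimension is $O(T^2d^2)$. Among the coordinates are $B=O(T)$ blocks $x^{(b)}\in\R^d$, and
\[
f=f_{\rm pub}+\sum_{i=1}^Tf_i .
\]
Here $f_{\rm pub}$ does not depend on the hidden vectors. Each $f_i$ is a homogeneous cubic, with fixed bounded coefficients, in $O(1)$ of the numbers $\ip{u^{(i)}}{x^{(b)}}$ and, if $i<T$, $\ip{u^{(i+1)}}{x^{(b)}}$.
\item[(b)] The vector $x_0$ depends only on $u^{(1)},\dots,u^{(i_0)}$, for a fixed index $i_0$.
\item[(c)] There is an absolute $c_2>0$ such that, if a unit vector $x$ has residual at most $c_2\delta$ and $f(x)\ge f(x_0)-c_2\delta$, then $|\ip{u^{(i)}}{x^{(b)}}|\ge c_2$ for some $b$ and some $i\ge i_0+T/7$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Homogenization.} Append one coordinate to $y$ to obtain $\bar y$. In \eqref{eq:F}, multiply the first term by $|\bar y|^2/9$, and replace both constants $1$ by $|\bar y|^2/9$. This gives a quartic form $G$ with $G(\bar y)=F(y)$ on $|\bar y|=3$. Where $F\ge0.4c_0$, the appended coordinate has square at least $3$. There $|\nabla F|$ is bounded by a constant times the tangential gradient of $G$.

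\emph{A sum of squares.} We have
\[
-U_p=|\rho_pY_p+2z_p^2u_p|^2+z_p^4-\big(8|Y_p|^4+\rho_p^2|Y_p|^2+\rho_p^4\big).
\]
For a link within a chain, $\frac12(z_p^4+z_q^4)-E_{pq}$ is a nonnegative binary quartic. It is therefore a sum of two squares of quadratic forms with bounded coefficients. Distributing the terms $z_p^4$ among the links, we get
\[
G=G_{\rm pub}+\sum_\beta|Q_\beta|^2 .
\]
Here $G_{\rm pub}$ does not involve the hidden vectors, and there are $O(1)$ maps $Q_\beta$ per site. Each is either $\rho_pY_p+2z_p^2u_p$, or $u_p$ times a quadratic form in $z_p$ and an adjacent $z_q$.

We claim that $G_{\rm pub}=\ip{\bar y\otimes\bar y}{\mathcal B(\bar y\otimes\bar y)}$ for a symmetric $\mathcal B$ with $\|\mathcal B\|=O(1)$. The term $P$ is represented by a projection. The monomials $\bar y_i^2\bar y_j^2$ in the other terms have bounded coefficients, and are represented on the diagonal. Split the remaining monomials as
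\[
(\omega s_l)(a_ks_l),\quad(\omega X_j)(\eta_1X_j),\quad(\omega\eta_i)(\eta_{i+1}\eta_i),\quad(a_kY_{p,j})(a_{k\pm1}Y_{k,j}),
\]
where in the last case $p$ is adjacent to the key $k$. These contribute $O(1)$ bounded entries to each row and column, which proves the claim.

For a large absolute $C$, stack $(CI+\mathcal B)^{1/2}(\bar y\otimes\bar y)$ with the $Q_\beta$ to form a quadratic map $Q$. Then
\[
|Q(\bar y)|^2=C|\bar y|^4+G(\bar y)\asymp|\bar y|^4 .
\]

\emph{The cubic form.} Set $x=(\bar y,v)$ and $f(x)=\ip{v}{Q(\bar y)}$. The blocks in (a) are the $Y_p$ and the parts $v_\beta$ of $v$ paired with the $Q_\beta$. The terms $\rho_p\ip{v_\beta}{Y_p}$ belong to $f_{\rm pub}$, and (a) follows.

For unit $x$, write $\hat y=\bar y/|\bar y|$. Then
\begin{equation}\label{eq:cubmax}
f(x)\le|v||\bar y|^2|Q(\hat y)|\le\frac{2}{3\sqrt3}|Q(\hat y)| .
\end{equation}
Choose $x_0$ to attain equality, with $3\hat y$ a lift of $y_0$ to the sphere of radius $3$. This gives (b), where $i_0$ is the last index used in component $J/2+1$. Also $f(x_0)\asymp1$.

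Let $x$ be as in (c), and put $\lambda=f(x)$. Then $\lambda\asymp1$ and $|\bar y|\asymp1$. By \eqref{eq:cubmax}, $G(3\hat y)\ge F(y_0)-O(\delta)\ge0.4c_0$. The residual bound reads
\[
Q(\bar y)=3\lambda v+O(c_2\delta),\qquad DQ(\bar y)^Tv=3\lambda\bar y+O(c_2\delta).
\]
Thus $\frac12\nabla|Q|^2(\bar y)=9\lambda^2\bar y+O(c_2\delta)$, so the tangential gradient of $G$ at $3\hat y$ is $O(c_2\delta)$. For small $c_2$, proposition \ref{prop:quartic} applies. Components $J/2+1$ and $2J/3$ are separated by $(1/6-o(1))T$ hidden vectors, which gives (c).
\end{proof}

\subsection{The number of contractions}

\begin{theorem}\label{thm:lower}
For each $m\ge3$ there is $c>0$ such that the following holds for all sufficiently small $\eps$. There is a dimension $n$ in which no method making at most $c\eps^{-4/3}$ contractions returns an $\eps$-solution with probability at least $1/2$ for every symmetric $\A\in\R^{[m,n]}$ with $\|\A\|\le1$ and every unit $x_0$. For deterministic methods, $n$ can be taken polynomial in $1/\eps$.
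\end{theorem}

\begin{proof}
We begin with $m=3$. Dividing a tensor by an absolute constant only rescales $\eps$, so tensors of bounded norm suffice. Choose $r\asymp\eps^{1/3}$ with $3\eps\le c_2\delta$. Count the output as a final query, and suppose there are fewer than $T/7\asymp\eps^{-4/3}$ queries $x_1,x_2,\dots$ in all. We give the method $f_{\rm pub}$ and $u^{(1)},\dots,u^{(i_0)}$ for free, and reveal $u^{(i_0+j)}$ with the answer to query $j$.

\emph{Deterministic methods.} Take $d=BT$. On receiving $x_j$, choose $u^{(i_0+j)}$ orthogonal to all blocks of $x_1,\dots,x_j$. After the output, choose the remaining hidden vectors orthogonal to all blocks of all queries. By lemma \ref{lem:cubic}(a), $\nabla^2f_i(x_j)=0$ for $i\ge i_0+j$. Each answer therefore depends only on vectors already chosen, so the answers are consistent with the final tensor. By lemma \ref{lem:cubic}(c), the output is not an $\eps$-solution.

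\emph{Randomized methods.} Choose the hidden vectors independently and uniformly. Add to the tensor of $f$ the tensor $\chi\mathcal N$, where $\mathcal N$ is a standard Gaussian symmetric tensor on the $Bd$ block coordinates and $\chi=c_3\eps/\sqrt{Bd}$. For a small absolute $c_3$, we have $\|\chi\mathcal N\|\le\eps$ with probability at least $0.99$. On this event, an $\eps$-solution for the perturbed tensor satisfies the hypotheses of lemma \ref{lem:cubic}(c).

Identify cubic forms with their tensors, and put $\mathcal R=\sum_if_i+\chi\mathcal N$. Contractions are linear in the query and $f_{\rm pub}$ is known. We may thus assume that the queries before the output are orthonormal vectors in $\R^{Bd}$.

The first $j$ answers are equivalent to the orthogonal projection of $\mathcal R$ onto the space $\mathcal V_j$ spanned by the symmetrizations of $x_l\otimes Z$, where $l\le j$ and $Z$ is any matrix. So query $j$ reveals the projection onto the orthogonal complement of $\mathcal V_{j-1}$ in $\mathcal V_j$. Given the past and the hidden vectors, this projection is Gaussian with covariance $\chi^2I$. The contribution of $f_i$ to its mean has norm $O(\|\nabla^2f_i(x_j)\|_F)$.

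Let $\mathsf P$ be the joint law of the hidden vectors, the method's random choices and these observations. Define $\mathsf Q$ in the same way, but omit the terms $f_i$ with $i\ge i_0+j$ from the mean of observation $j$. Let $\mathcal H_j$ be the relative entropy of $\mathsf P$ with respect to $\mathsf Q$ after $j$ observations, and set
\[
Z_j=\sum_{i\ge i_0+j}\sum_b\ip{u^{(i)}}{x_j^{(b)}}^2 .
\]
The omitted part of the mean has squared norm $O(TZ_j)$. Under $\mathsf Q$, the query $x_j$ is independent of the hidden vectors in $Z_j$. The chain rule, \eqref{eq:DV} and \eqref{eq:mgf} therefore give
\[
\mathcal H_j\le\mathcal H_{j-1}+O(T/\chi^2)\,\E_{\mathsf P}Z_j,\qquad
\frac d4\,\E_{\mathsf P}Z_j\le\mathcal H_{j-1}+T .
\]
Hence
\[
\mathcal H_j+T\le\big(1+O(TB/\eps^2)\big)(\mathcal H_{j-1}+T),\qquad \mathcal H_0=0 .
\]
All the $\mathcal H_j$ are thus bounded independently of $d$. The bound on $\E_{\mathsf P}Z_j$ also applies to the output, and tends to zero as $d\to\infty$. Success requires $Z_j\ge c_2^2$ for the output whenever $\|\chi\mathcal N\|\le\eps$. For large $d$, the success probability conditional on this event is below $1/2$, so it is below $1/2$ for some fixed instance.

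\emph{Higher orders.} Let $f$ be a hard cubic form from above. For odd $m$, use $|x|^{m-3}f(x)$, which agrees with $f$ on the sphere. For even $m$, add a scalar variable $z$ and use
\[
z\,(|x|^2+z^2)^{(m-4)/2}f(x),
\]
starting from $(\frac{\sqrt3}2x_0,\frac12)$. On the sphere this form equals $|z||x|^3f(\hat x)$, where $\hat x=\operatorname{sign}(z)x/|x|$. The starting point maximizes $|z||x|^3$, and $f(x_0)\asymp1$. So an $\eps$-solution has $|z|\asymp|x|\asymp1$ and $f(\hat x)\ge f(x_0)$. Differentiating along rotations of $x$ shows that $\hat x$ has residual $O(m\eps)$ for $f$.

In both cases, one contraction of the new tensor can be computed from one contraction of the tensor of $f$. The bound for $m=3$ therefore implies the bound for every $m$.
\end{proof}

\section{Conclusion}

For each fixed order $m\ge3$, ascending to a $Z$-eigenpair with residual $\eps$ takes $\Theta(\eps^{-4/3})$ contractions in the worst case over symmetric tensors of norm at most one and arbitrary dimension. The matrices that GEAP and dynamic extrapolation already compute suffice to attain this rate, and no way of combining them improves the exponent.

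Two questions remain. Our lower bound uses the requirement that the eigenvalue be at least the starting value, and we do not know whether the same exponent holds when any eigenpair is accepted. Also, the randomized lower bound uses a very large dimension, and it would be interesting to know whether it persists in dimension polynomial in $1/\eps$.

\end{document}
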